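\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm,natbib,dsfont}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\Fbar}{\overline F}
\newcommand{\Xbar}{\overline X}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lst}{\le_{\rm st}}
\newcommand{\lsb}{\preceq_{\rm sb}}
\newcommand{\lmaj}{\preceq_{\rm m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
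\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{The Exact Diversification Order for Completely Subscalable\\ Infinite-Mean Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonnegative random variable $X$ is completely subscalable if $x\,\P(X>x)$ is nondecreasing. A convex combination of independent and identically distributed (iid) copies of such a variable is known to be stochastically larger than one copy, but majorization of the weights does not rank two convex combinations. This paper identifies the order that does. One convex combination is stochastically larger than another for every completely subscalable distribution if and only if its size-biased weight is stochastically smaller. In particular, the sample means of every such distribution, including all super-Pareto and super-Fr\'echet distributions, increase stochastically with the sample size. Sufficiency follows from a theorem for independent, not necessarily identically distributed, completely subscalable risks, which extends the one-basket theorem to any number of baskets of unequal sizes. Conversely, complete subscalability is exactly the condition on claim sizes under which compound binomial sample means increase stochastically for every claim probability.
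\end{abstract}

\section{Introduction}

How the distribution of a weighted sum depends on its weights is a classical question, going back at least to \citet{Pro65}. For losses with infinite mean, the answer can be the opposite of what the usual case for diversification suggests. Let $X_1,X_2,\ldots$ be iid nonnegative random variables with distribution function $F$ and survival function $\Fbar=1-F$. Let $\bm\theta=(\theta_1,\ldots,\theta_m)$ and $\bm\eta=(\eta_1,\ldots,\eta_n)$ be vectors of positive weights, each summing to one. The problem is to decide when
\begin{equation}
   \sum_{j=1}^n\eta_jX_j\ \lst\ \sum_{i=1}^m\theta_iX_i, \tag{D}\label{D}
\end{equation}
where $\lst$ is the \emph{usual stochastic order}. If \eqref{D} holds, everyone who prefers smaller losses prefers the portfolio $\bm\eta$, whatever their attitude to risk.

Much is known when $n=1$, so that a portfolio is compared with a single risk. After the work of \citet{Ibr05} on stable distributions, this case was proved for super-Pareto distributions \citep{CEW25}, for a class $\cG$ \citep{CS26}, for super-Cauchy distributions \citep{Mul25}, and for the class $\cH^*$ on which $\Fbar(1/x)$ is subadditive \citep{ALO25,CHSZ25}. \citet{Vin25} introduced the class $\cV$ of completely subscalable distributions, on which $x\Fbar(x)$ is increasing. His \emph{one-basket theorem} compares a portfolio of independent, possibly different, $\cV$-distributed risks with one of them chosen at random.

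Much less is known when both portfolios are diversified. \citet{CHWZ25} proved \eqref{D} for infinite-mean Pareto distributions whenever $\bm\theta$ is majorized by $\bm\eta$. \citet{CHSZ25} extended this to the class $\cH$ on which $\Fbar(1/x)$ is concave. Our starting point is the paper of \citet{ZZSH25}. They showed that $\cH\subsetneq\cV\subsetneq\cH^*$ and that the majorization theorem is false on $\cV$. They also characterized $\cH$ and $\cH^*$ through dominance properties of compound binomial distributions. This leaves two questions about the middle class. Which portfolios can be compared on $\cV$? And which dominance property characterizes $\cV$?

More recent work treats Value-at-Risk superadditivity for different $\cV$-distributed risks \citep{CLW26}, L\'evy processes \citep{LM26}, and rules for deriving one dominance relation from another \citep{LO26}. As far as we know, the only cases of \eqref{D} available on all of $\cV$ are still those in which $\bm\theta$ is obtained by splitting components of $\bm\eta$. These do not include even $(X_1+X_2)/2\lst(X_1+X_2+X_3)/3$.

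This paper answers both questions. There are four main contributions.
\begin{itemize}
\item \textbf{First, we determine all pairs of portfolios that are ordered on $\cV$} (Theorem \ref{th-exact}). Relation \eqref{D} holds for every $F\in\cV$ if and only if
$$
   \sum_{i:\,\theta_i>t}\theta_i\ \le\ \sum_{j:\,\eta_j>t}\eta_j\qquad\text{for all }t\ge0 .
$$
That is, for every $t$, the portfolio $\bm\theta$ holds no more capital than $\bm\eta$ in positions larger than $t$. We call this the \emph{size-biased order}. It plays the role for $\cV$ that majorization plays for $\cH$.

\item \textbf{Second, we extend the one-basket theorem on $\cV$ to any number of baskets} (Theorem \ref{th-basket}). Suppose the weights satisfy the condition above, and the risks are independent with possibly different distributions in $\cV$. Then the portfolio $\bm\theta$ is stochastically larger than a lottery over portfolios with weights $\bm\eta$. The lottery has the same expected exposures as $\bm\theta$ and does not depend on the distributions.

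\item \textbf{Third, we prove that sample means increase stochastically on $\cV$} (Corollary \ref{co-means}). On the whole of $\cH^*$ or $\cG$, by contrast, two sample means are ordered only when one sample size divides the other (Proposition \ref{pr-div}). For iid nonnegative losses with $x\Fbar(x)$ increasing only on $[c,\infty)$, the monotonicity still holds at every threshold $x\ge c$ and for all sample sizes (Theorem \ref{th-tail}).

\item \textbf{Finally, we characterize $\cV$ by a dominance property} (Theorem \ref{th-compound}). A non-degenerate claim size distribution on $\R_+$ belongs to $\cV$ if and only if the associated compound binomial sample means increase stochastically for every claim probability.
\end{itemize}

The proofs of the majorization theorem and of the one-basket theorem can be reduced to two risks. Here that reduction is not available. On $\cV$, the only valid way to change two weights with a fixed sum is to merge or exchange them, and this never turns three equal weights into two. The main new step is an inequality in which one position is shared among arbitrarily many others at once (Proposition \ref{pr-key}).

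Section \ref{sect-2} contains definitions and earlier results. Section \ref{sect-3} studies the size-biased order. Section \ref{sect-4} proves the dominance theorems, Section \ref{sect-5} treats compound distributions, and Section \ref{sect-6} lists open problems. One combinatorial proof is given in the Appendix.

We write $[n]=\{1,\ldots,n\}$, $\R_+=[0,\infty)$, $\R_{++}=(0,\infty)$, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The set of $\bm\theta\in\R_{++}^n$ with $\sum_i\theta_i=1$ is denoted by $\Delta_n$, and $\Xbar_n=(X_1+\cdots+X_n)/n$. The words increasing and decreasing are used in the weak sense. The relation $X\lst Y$ means that $\P(X>x)\le\P(Y>x)$ for all $x$. It is preserved under mixtures and under sums of independent random variables \citep[Theorem 1.A.3]{SS07}.

\section{Preliminaries and known results}\label{sect-2}

\subsection{Definitions}

We keep the notation of \citet{ZZSH25} for the distribution classes.

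\begin{definition}
Let $F$ be a non-degenerate distribution on $\R_+$. Then
\begin{itemize}
\item $F\in\cH$ if $\Fbar(1/x)$ is concave on $\R_{++}$ \citep{CHSZ25};
\item $F\in\cV$ if $x\Fbar(x)$ is increasing on $\R_+$ \citep{Vin25};
\item $F\in\cH^*$ if $\Fbar(1/x)$ is subadditive on $\R_{++}$ \citep{ALO25,CHSZ25};
\item $F\in\cG$ if $-\log F(1/x)$ is subadditive on $\R_{++}$ \citep{CS26}.
\end{itemize}
The class $\cV_0$ consists of $\cV$ and the point mass $\delta_0$ at zero.
\end{definition}

We have $\cH\subsetneq\cV\subsetneq\cH^*$ and $\cG\subsetneq\cH^*$ \citep[Section 3]{ZZSH25}. If $F\in\cV$ and $p\in(0,1)$, then clearly $(1-p)\delta_0+pF\in\cV$.

Let $\psi$ be increasing, convex and nonconstant on $\R_+$, with $\psi(0)=0$. The variable $\psi(Z)$ is \emph{super-Pareto} if $Z$ is Pareto$(1)$, that is, $\P(Z>x)=1/x$ for $x\ge1$. It is \emph{super-Fr\'echet} if $\P(Z\le x)=e^{-1/x}$ for $x>0$. Both families lie in $\cV$ \citep[Section 6]{Vin25}. They reach well beyond $\cH$. For instance, if $Z$ is Pareto$(1)$, the density of $\max\{Z,2Z-2\}$ jumps downwards at $2$, which is impossible in $\cH$.

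Next we define three relations between weight vectors. For a vector $\bm v$ with positive components, put
$$
   U_{\bm v}(t)=\sum_i v_i\,\id_{\{v_i>t\}},\qquad t\in\R_+ .
$$

\begin{definition}
Let $\bm\theta\in\R_{++}^m$ and $\bm\eta\in\R_{++}^n$ have the same sum.
\begin{itemize}
\item $\bm\theta$ \emph{refines} $\bm\eta$ if $[m]$ has a partition $B_1,\ldots,B_n$ with $\sum_{i\in B_j}\theta_i=\eta_j$ for each $j$.
\item $\bm\theta$ is smaller than $\bm\eta$ in the \emph{size-biased order}, written $\bm\theta\lsb\bm\eta$, if $U_{\bm\theta}(t)\le U_{\bm\eta}(t)$ for all $t\in\R_+$.
\item $\bm\theta$ is \emph{majorized} by $\bm\eta$, written $\bm\theta\lmaj\bm\eta$, if $\sum_i(\theta_i-t)_+\le\sum_j(\eta_j-t)_+$ for all $t\in\R_+$.
\end{itemize}
\end{definition}

The last relation is ordinary majorization after the shorter vector is padded with zeros \citep{MOA11}. To explain the name of the second, let $\bm\theta\in\Delta_m$ and draw an index $I$ with $\P(I=i)=\theta_i$. Then $\theta_I$ is the size-biased weight, and $U_{\bm\theta}$ is its survival function.

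\begin{remark}[\emph{Rare losses}]
Let $Y_1,\ldots,Y_m$ be independent and nonnegative, with $\P(Y_i>0)\le q$. For $x>0$, the variables $\id_{\{\sum_iY_i>x\}}$ and $\sum_i\id_{\{Y_i>x\}}$ differ by at most $m$, and they agree unless at least two of the $Y_i$ are positive. Hence, for fixed $m$,
\begin{equation}\label{eq-rare}
   \P\Big(\sum_{i=1}^mY_i>x\Big)=\sum_{i=1}^m\P(Y_i>x)+O(q^2),\qquad q\to0 .
\end{equation}
Following \citet{CHSZ25} and \citet{ZZSH25}, we use this expansion to obtain necessary conditions.
\end{remark}

\subsection{Known results on stochastic dominance}

\begin{theorem}[\citealp{CHSZ25}]\label{th-H}
If $F\in\cH$ and $\bm\theta\lmaj\bm\eta$, then \eqref{D} holds.
\end{theorem}

\begin{theorem}[\citealp{ALO25,CHSZ25}]\label{th-Hstar}
If $F\in\cH^*$ and $\bm\theta$ refines $\bm\eta$, then \eqref{D} holds.
\end{theorem}

The cited papers state Theorem \ref{th-Hstar} for $n=1$. The form above follows by applying that case to each block and adding.

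\begin{theorem}[\citealp{Vin25}]\label{th-V}
Let $X_1,\ldots,X_m$ be independent with distributions in $\cV$, and let $\bm\theta\in\Delta_m$. Let $I$ be independent of the $X_i$, with $\P(I=i)=\theta_i$. Then $X_I\lst\sum_{i=1}^m\theta_iX_i$.
\end{theorem}

\citet[Section 4.4]{ZZSH25} gave a short proof of Theorem \ref{th-V} by induction on $m$. Their Example 4.5 exhibits $F\in\cV$ for which \eqref{D} fails with $\bm\theta=(2/5,3/5)$ and $\bm\eta=(1/4,3/4)$, although $\bm\theta\lmaj\bm\eta$.

\section{Properties of the size-biased order}\label{sect-3}

The size-biased order lies between refinement and majorization.

\begin{proposition}\label{pr-between}
Let $\bm\theta\in\Delta_m$ and $\bm\eta\in\Delta_n$.
\begin{itemize}
\item[{\rm (i)}] If $\bm\theta$ refines $\bm\eta$, then $\bm\theta\lsb\bm\eta$.
\item[{\rm (ii)}] If $\max_i\theta_i\le\min_j\eta_j$, then $\bm\theta\lsb\bm\eta$.
\item[{\rm (iii)}] If $\bm\theta\lsb\bm\eta$, then $\bm\theta\lmaj\bm\eta$.
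\end{itemize}
\end{proposition}

\begin{proof}
(i) A component $\theta_i>t$ lies in a block whose sum exceeds $t$.

(ii) We have $U_{\bm\eta}(t)=1$ for $t<\min_j\eta_j$, and $U_{\bm\theta}(t)=0$ for all other $t$.

(iii) For $t>0$ we have $\sum_i(v_i-t)_+=t\int_t^\infty u^{-2}U_{\bm v}(u)\,\mathrm{d}u$.
\end{proof}

\begin{example}
By (ii), $(1/3,1/3,1/3)\lsb(1/2,1/2)$, and this is not a refinement. For $\bm\theta=(2/5,3/5)$ and $\bm\eta=(1/4,3/4)$, we have $U_{\bm\theta}(1/4)=1>3/4=U_{\bm\eta}(1/4)$. So the pair in the counterexample of \citet{ZZSH25} is ordered by $\lmaj$ but not by $\lsb$.
\end{example}

The next result shows that $\lsb$ is forced by the first-order term in \eqref{eq-rare}.

\begin{proposition}\label{pr-onejump}
Let $\bm\theta\in\Delta_m$ and $\bm\eta\in\Delta_n$. Suppose that every $F\in\cV$ satisfies
\begin{equation}\label{eq-onejump}
   \sum_{j=1}^n\Fbar\Big(\frac{x}{\eta_j}\Big)\le\sum_{i=1}^m\Fbar\Big(\frac{x}{\theta_i}\Big),\qquad x\in\R_{++}.
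\end{equation}
Then $\bm\theta\lsb\bm\eta$.
\end{proposition}

\begin{proof}
Fix $t>0$, and choose $t'>t$ so that no component of $\bm\theta$ or $\bm\eta$ lies in $(t,t')$. Define
$$
  f(w)=\begin{cases} w, & 0\le w\le t,\\ t, & t<w<t',\\ wt/t', & w\ge t'.\end{cases}
$$
The function $f$ is continuous and increasing, and $f(w)/w$ is decreasing. Hence $\Fbar(x)=\min\{f(1/x),1\}$, $x>0$, defines a distribution in $\cV$. Since $f(w)\le w$,
$$
   \sum_{i=1}^m\Fbar\Big(\frac1{\theta_i}\Big)=\sum_{i=1}^mf(\theta_i)=1-\Big(1-\frac{t}{t'}\Big)U_{\bm\theta}(t),
$$
and the same formula holds for $\bm\eta$. Thus \eqref{eq-onejump} at $x=1$ gives $U_{\bm\theta}(t)\le U_{\bm\eta}(t)$. At $t=0$ both sides equal one.
\end{proof}

Majorization is generated by transfers between two positions. The corresponding step for $\lsb$ is to close a smallest position and share its capital among the others. The following proposition, proved in the Appendix, shows that this can be done without passing $\bm\eta$.

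\begin{proposition}\label{pr-step}
Let $\bm\theta\in\R_{++}^m$ and $\bm\eta\in\R_{++}^n$ satisfy $\bm\theta\lsb\bm\eta$ and $\theta_m=\min_i\theta_i<\min_j\eta_j$. Then $m\ge2$, and there is $\bm v\in\R_{++}^{m-1}$, with the same sum as $\bm\theta$, such that $v_i\ge\theta_i$ for all $i\in[m-1]$ and $\bm v\lsb\bm\eta$.
\end{proposition}

\section{Stochastic dominance between diversified portfolios}\label{sect-4}

\subsection{Independent $\cV$-distributed losses}

Think of $\eta_1,\ldots,\eta_n$ as the sizes of $n$ baskets. An injection $\sigma:[n]\to[m]$ fills basket $j$ with the risk $X_{\sigma(j)}$. Our main theorem reduces to Theorem \ref{th-V} when $n=1$.

\begin{theorem}\label{th-basket}
Let $\bm\theta\in\R_{++}^m$ and $\bm\eta\in\R_{++}^n$ have the same sum and satisfy $\bm\theta\lsb\bm\eta$. There is a random injection $\sigma:[n]\to[m]$, whose distribution depends only on $\bm\theta$ and $\bm\eta$, with the following properties.
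\begin{itemize}
\item[{\rm (i)}] $\sum_{j=1}^n\eta_j\,\P(\sigma(j)=i)=\theta_i$ for every $i\in[m]$.
\item[{\rm (ii)}] If $X_1,\ldots,X_m,\sigma$ are independent and each $X_i$ has a distribution in $\cV_0$, then
\begin{equation}\label{eq-basket}
   \sum_{j=1}^n\eta_jX_{\sigma(j)}\ \lst\ \sum_{i=1}^m\theta_iX_i .
\end{equation}
\end{itemize}
\end{theorem}

The assumption on the distributions enters only through a one-dimensional lemma. Let $\Phi$ be the set of convex piecewise linear functions $\varphi:\R_+\to\R_+$ with finitely many pieces and $\varphi(0)=0$. These are the finite sums $\varphi(y)=\sum_l\gamma_l(y-c_l)_+$ with $\gamma_l,c_l\ge0$. For such a function, put
\begin{equation}\label{eq-L}
   L\varphi(y)=\sum_l\gamma_lc_l\,\id_{\{y>c_l\}}\ \ge 0.
\end{equation}
Equivalently, $L\varphi(0)=0$ and $L\varphi(y)=y\varphi'(y-)-\varphi(y)$ for $y>0$, where $\varphi'(y-)$ is the left derivative.

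\begin{lemma}\label{le-one}
If $X\sim F\in\cV_0$, $\varphi\in\Phi$ and $b\in\R_+$, then
$$
   \E\big[L\varphi(X)\,\id_{\{X\le b\}}\big]\le\varphi(b)\,\P(X>b).
$$
\end{lemma}

\begin{proof}
By linearity, it is enough to take $\varphi(y)=(y-c)_+$. If $c\ge b$, both sides vanish. If $c<b$, the claim reads $c[\Fbar(c)-\Fbar(b)]\le(b-c)\Fbar(b)$, which is $c\Fbar(c)\le b\Fbar(b)$.
\end{proof}

The next proposition is the core of the paper. A new risk $X_0$ takes over a fraction $p_j$ of each position $v_j$. This is compared with letting it take over the whole of position $j$ with probability $p_j$.

\begin{proposition}\label{pr-key}
Let $X_0,X_1,\ldots,X_k$ be independent with distributions in $\cV_0$. Let $v_1,\ldots,v_k>0$ and $p_1,\ldots,p_k\ge0$ satisfy
\begin{equation}\label{eq-a}
   0<a:=\sum_{j=1}^kp_jv_j\le\min_{j\in[k]}v_j .
\end{equation}
Then $p_0:=1-\sum_{j=1}^kp_j$ is nonnegative and, for every $x\in\R$,
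\begin{align}
  \P\Big(aX_0+\sum_{j=1}^k(1-p_j)v_jX_j>x\Big)
  &\ge p_0\,\P\Big(\sum_{l=1}^kv_lX_l>x\Big)\nonumber\\
  &\quad+\sum_{j=1}^kp_j\,\P\Big(v_jX_0+\sum_{l\in[k]\setminus\{j\}}v_lX_l>x\Big).\label{eq-key}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{eq-a}, $a\sum_{j=1}^kp_j\le\sum_{j=1}^kp_jv_j=a$, so $p_0\ge0$. Fix $x$, and define functions of $\bm y=(y_0,\ldots,y_k)\in\R_+^{k+1}$ by
$$
   T_0=\sum_{l=1}^kv_ly_l-x,\qquad T_j=T_0+v_j(y_0-y_j),\quad j\in[k].
$$
For each $j=0,\ldots,k$, the function $T_j$ does not depend on $y_j$. Define also
$$
  \nu=\sum_{j=1}^kp_j\id_{\{T_j>0\}},\qquad B=p_0T_0+\sum_{j=1}^kp_j(T_j)_+,\qquad N=\sum_{j=1}^kp_j(T_j)_-,
$$
and
$$
   M=B-N=\sum_{j=0}^kp_jT_j=ay_0+\sum_{j=1}^k(1-p_j)v_jy_j-x .
$$
Inside probabilities and expectations, these functions are evaluated at $(X_0,\ldots,X_k)$. We write $\E_i$ and $\P_i$ for integration over $X_i$ alone, with the other coordinates fixed. We shall prove that
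\begin{equation}\label{eq-chain}
   \E\big[p_0\id_{\{T_0>0\}}+\nu\big]\ \le\ \E\big[(p_0+\nu)\id_{\{B>0\}}\big]\ \le\ \P(M>0).
\end{equation}
This suffices, because the outer terms of \eqref{eq-chain} are the two sides of \eqref{eq-key}.

\medskip
\emph{Step 1: the first inequality in \eqref{eq-chain}.}\ \ Fix $y_1,\ldots,y_k$, which fixes $T_0$. If $T_0>0$, then $B>0$ whenever $p_0+\nu>0$, and the two integrands coincide. If $T_0\le0$, we have to show that
\begin{equation}\label{eq-step1}
   \E_0\big[\nu\,\id_{\{B\le0\}}\big]\le p_0\,\P_0(B>0).
\end{equation}
When $T_0=0$, the condition $B\le0$ forces $\nu=0$, and \eqref{eq-step1} is clear. When $T_0<0$, consider
$$
   \varphi(y_0)=\sum_{j=1}^kp_j(T_j)_+=\sum_{j=1}^kp_jv_j(y_0-c_j)_+,\qquad c_j=y_j+\frac{|T_0|}{v_j}.
$$
Then $\varphi\in\Phi$. Since $v_jc_j\ge|T_0|$, formula \eqref{eq-L} gives $L\varphi\ge|T_0|\,\nu$. Moreover, $B=\varphi-p_0|T_0|$, and $\varphi$ is unbounded because $a>0$. Hence $\{y_0:B\le0\}$ is an interval $[0,b]$ with $\varphi(b)=p_0|T_0|$. Lemma \ref{le-one} yields
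$$
   |T_0|\,\E_0\big[\nu\,\id_{\{B\le0\}}\big]\le\varphi(b)\,\P(X_0>b)=p_0|T_0|\,\P_0(B>0),
$$
which is \eqref{eq-step1}.

\medskip
\emph{Step 2: a pointwise bound on $B$.}\ \ In the following sums, $j$ ranges over $[k]$. By \eqref{eq-a},
$$
   \sum_{j:\,T_j>0}p_jv_j=a-\sum_{j:\,T_j\le0}p_jv_j\le a-a(1-p_0-\nu)=a(p_0+\nu).
$$
Therefore
$$
   B=(p_0+\nu)T_0+\sum_{j:\,T_j>0}p_jv_j(y_0-y_j)\le(p_0+\nu)(T_0+ay_0).
$$
For $i\in[k]$ we have $T_0+ay_0\le T_0+v_iy_0=T_i+v_iy_i$. Thus, everywhere on $\R_+^{k+1}$,
\begin{equation}\label{eq-B}
   B\le(p_0+\nu)(T_i+v_iy_i),\qquad i\in[k].
\end{equation}

\medskip
\emph{Step 3: an estimate along one coordinate.}\ \ Let $C=\{0<B\le N\}$, and let $Q$ equal $(p_0+\nu)/N$ on $C$ and zero elsewhere. Take $i\in[k]$ with $p_i>0$. Fix all coordinates except $y_i$, and suppose that $T_i<0$. We claim that
\begin{equation}\label{eq-step3}
   |T_i|\,\E_i[Q]\le\P_i(M>0).
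\end{equation}

We may assume that some $y_i\ge0$ gives a point of $C$, since otherwise the left side is zero. At that point $p_0+\nu>0$ by \eqref{eq-B}. Also $p_0+\nu\le1-p_i$ because $T_i<0$. Hence $p_i<1$, and $M$ is a strictly increasing affine function of $y_i$. As $M\le0$ on $C$, the set $\{y_i:M\le0\}$ is a nonempty interval $[0,b]$, and $M(b)=0$.

Every $T_j$ with $j\ne i$, including $T_0$, has slope $v_i$ in $y_i$, while $T_i$ is a negative constant. So $N$ is decreasing in $y_i$, and
\begin{equation}\label{eq-N}
   N(y_i)\ge N(b)=B(b)\ge p_i|T_i|>0,\qquad y_i\in[0,b].
\end{equation}
For the same reason, $B$ is convex and piecewise linear in $y_i$, with left derivative $v_i(p_0+\nu)$. By \eqref{eq-B}, $B\le0$ at $y_i=0$. Hence $\varphi=B_+$, as a function of $y_i$, belongs to $\Phi$. Where $B>0$, a second use of \eqref{eq-B} gives
\begin{equation}\label{eq-LB}
   L\varphi(y_i)=v_iy_i(p_0+\nu)-B\ge(p_0+\nu)|T_i| .
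\end{equation}
From \eqref{eq-N}, \eqref{eq-LB} and $L\varphi\ge0$, we obtain
$$
   |T_i|\,Q\le\frac{L\varphi(y_i)}{\varphi(b)}\,\id_{\{y_i\le b\}},\qquad y_i\in\R_+ .
$$
By Lemma \ref{le-one}, $|T_i|\,\E_i[Q]\le\P(X_i>b)=\P_i(M>0)$. This proves \eqref{eq-step3}.

\medskip
\emph{Step 4: the second inequality in \eqref{eq-chain}.}\ \ We have $(p_0+\nu)\id_C=NQ=\sum_{i=1}^kp_i(T_i)_-\,Q$. By \eqref{eq-step3} and Tonelli's theorem,
$$
   \E\big[(p_0+\nu)\id_C\big]\le\sum_{i=1}^kp_i\,\P(T_i<0,\,M>0)\le\E\big[(1-p_0-\nu)\id_{\{M>0\}}\big].
$$
Since $N\ge0$, the event $\{B>0\}$ is the disjoint union of $C$ and $\{M>0\}$. Adding $\E[(p_0+\nu)\id_{\{M>0\}}]$ to both sides completes the proof.
\end{proof}

We now argue by induction on the number of risks, as \citet{ZZSH25} did for one basket. The resulting lottery removes one risk at a time while preserving expected exposures. This device is familiar from unequal probability sampling \citep{DT98}.

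\begin{proof}[Proof of Theorem \ref{th-basket}]
Relabel so that $\theta_m=\min_i\theta_i$ and $\eta_n=\min_j\eta_j$. Then $\theta_m\le\eta_n$. Otherwise $U_{\bm\theta}(\eta_n)$ would equal the common sum and exceed $U_{\bm\eta}(\eta_n)$. If $m=1$, this forces $n=1$, and there is nothing to prove. Let $m\ge2$, and assume the theorem for $m-1$ risks.

\emph{Case 1: $\theta_m=\eta_n$.}\ \ Then $n\ge2$. Deleting these two components does not change $U_{\bm\eta}-U_{\bm\theta}$, so the shortened vectors are still ordered by $\lsb$. Take the random injection $[n-1]\to[m-1]$ given by the induction hypothesis, and extend it by $\sigma(n)=m$. Property (i) is clear. Property (ii) follows by adding the independent term $\theta_mX_m$ to both sides.

\emph{Case 2: $\theta_m<\eta_n$.}\ \ Take $\bm v$ from Proposition \ref{pr-step}, and put $p_j=1-\theta_j/v_j\ge0$ for $j\in[m-1]$. Then
$$
   (1-p_j)v_j=\theta_j,\qquad\sum_{j=1}^{m-1}p_jv_j=\theta_m\le\min_jv_j .
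$$
So \eqref{eq-a} holds with $k=m-1$ and $a=\theta_m$. Define a random injection $\tau:[m-1]\to[m]$ as follows. With probability $p_0$ it fixes every index. With probability $p_j$ it sends $j$ to $m$ and fixes the other indices. Then
\begin{equation}\label{eq-tau}
   \sum_{l=1}^{m-1}v_l\,\P(\tau(l)=i)=\theta_i,\qquad i\in[m].
\end{equation}
Let $\sigma':[n]\to[m-1]$ be given by the induction hypothesis for $\bm v\lsb\bm\eta$. Take $\sigma'$, $\tau$ and the risks to be independent, and put $\sigma=\tau\circ\sigma'$. Property (i) follows from \eqref{eq-tau} and property (i) of $\sigma'$.

Given $\tau$, the variables $X_{\tau(1)},\ldots,X_{\tau(m-1)}$ are independent with distributions in $\cV_0$. Hence
$$
   \sum_{j=1}^n\eta_jX_{\tau(\sigma'(j))}\ \lst\ \sum_{l=1}^{m-1}v_lX_{\tau(l)}\ \lst\ \sum_{i=1}^m\theta_iX_i .
$$
The first relation is the induction hypothesis, applied conditionally on $\tau$. The second is Proposition \ref{pr-key} with $X_m$ in the role of $X_0$.
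\end{proof}

\begin{example}
Let $\bm\theta=(0.5,0.3,0.2)$ and $\bm\eta=(0.6,0.4)$, so that $\bm\theta$ does not refine $\bm\eta$. We can take $\bm v=\bm\eta$, which gives $p_1=1/6$ and $p_2=1/4$. For independent $X_1,X_2,X_3$ with any distributions in $\cV$, and for every $x$,
\begin{align*}
  \P(0.5X_1+0.3X_2+0.2X_3>x)&\ge\tfrac7{12}\,\P(0.6X_1+0.4X_2>x)+\tfrac16\,\P(0.6X_3+0.4X_2>x)\\
  &\quad+\tfrac14\,\P(0.6X_1+0.4X_3>x).
\end{align*}
\end{example}

Position limits often rule out holding a single risk. Under a limit of the form $1/k$, it is optimal to diversify as little as the limit allows.

\begin{corollary}
Let $X_1,\ldots,X_m$ be independent with distributions in $\cV$, let $k\in[m]$, and let $u:\R_+\to\R_+$ be increasing. The minimum of $\E[u(\sum_i\theta_iX_i)]$ over all $\bm\theta\in[0,1/k]^m$ with $\sum_i\theta_i=1$ is attained at a vector with $k$ components equal to $1/k$.
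\end{corollary}

\begin{proof}
Discard the zero components of a feasible $\bm\theta$. By Proposition \ref{pr-between}(ii), Theorem \ref{th-basket} applies with $\bm\eta=(1/k,\ldots,1/k)\in\Delta_k$. So the value at $\bm\theta$ is at least a weighted average of the values at the finitely many vectors in the statement.
\end{proof}

\subsection{Identically distributed losses and sample means}

For iid risks, the lottery in \eqref{eq-basket} has no effect on the distribution. This gives the exact order for $\cV$.

\begin{theorem}\label{th-exact}
For $\bm\theta\in\Delta_m$ and $\bm\eta\in\Delta_n$, the following statements are equivalent.
\begin{itemize}
\item[{\rm (i)}] $\bm\theta\lsb\bm\eta$.
\item[{\rm (ii)}] Relation \eqref{D} holds for iid random variables with any common distribution $F\in\cV$.
\item[{\rm (iii)}] Inequality \eqref{eq-onejump} holds for every $F\in\cV$.
\end{itemize}
\end{theorem}

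\begin{proof}
(i)$\Rightarrow$(ii). For every fixed injection $\pi:[n]\to[m]$, the sum $\sum_j\eta_jX_{\pi(j)}$ has the same distribution as $\sum_j\eta_jX_j$. Now apply Theorem \ref{th-basket}.

(ii)$\Rightarrow$(iii). Apply \eqref{D} to $(1-p)\delta_0+pF\in\cV$. Expand both sides by \eqref{eq-rare}, divide by $p$, and let $p\downarrow0$.

(iii)$\Rightarrow$(i). This is Proposition \ref{pr-onejump}.
\end{proof}

Theorem \ref{th-exact} and Proposition \ref{pr-between}(ii) give the following.

\begin{corollary}\label{co-means}
If $X_1,X_2,\ldots$ are iid with distribution $F\in\cV$, then
$$
   \Xbar_1\lst\Xbar_2\lst\Xbar_3\lst\cdots .
$$
In particular, this holds for all super-Pareto and super-Fr\'echet distributions.
\end{corollary}

This was known for infinite-mean Pareto distributions \citep[Corollary 1]{CHWZ25} and on $\cH$ \citep[Remark 1]{CHSZ25}. \citet[Remark 5.1]{Vin25} observed that it fails for a discrete Pareto distribution, which is not in $\cV$.

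\begin{remark}
Each inequality in Corollary \ref{co-means} can be an equality at a nontrivial threshold. Take $\Fbar(x)=q\min\{1,1/x\}$ with $q\in(0,1)$. Then
$$
   \P\Big(\Xbar_{n+1}\le\frac1n\Big)=(1-q)^{n+1}+(n+1)(1-q)^n\frac{q}{n+1}=(1-q)^n=\P\Big(\Xbar_n\le\frac1n\Big).
$$
\end{remark}

On $\cH^*$ and $\cG$, no comparison of sample means holds beyond those given by refinement.

\begin{proposition}\label{pr-div}
Let $m,n\in\N$, and let $\mathcal T$ be $\cH^*$ or $\cG$. Then $\Xbar_n\lst\Xbar_m$ holds for iid samples from every $F\in\mathcal T$ if and only if $n$ divides $m$.
\end{proposition}

\begin{proof}
Sufficiency follows from Theorem \ref{th-Hstar} and $\cG\subset\cH^*$. Suppose that $\rho=m/n$ is not an integer. Put $\varepsilon=\rho-\lfloor\rho\rfloor\in(0,1)$ and
$$
   f(w)=\min_{k\in\{0,1,2,\ldots\}}\Big\{k+\frac{(w-k)_+}{\varepsilon}\Big\},\qquad h(w)=\min\{f(w),\lceil\rho\rceil\},\qquad w\in\R_+ .
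$$
Since $(w+w'-k-k')_+\le(w-k)_++(w'-k')_+$, the function $f$ is subadditive, and so is $h$. Moreover, $h$ is bounded, continuous and increasing, with $h(0)=0$, $h(1)=1$ and $h(\rho)=\lceil\rho\rceil$. Hence, for $\lambda>0$, the formula $F(x)=\exp\{-\lambda h(1/x)\}$, $x>0$, defines a distribution in $\cG$ with $\Fbar(0)\le\lambda\lceil\rho\rceil$. By \eqref{eq-rare},
$$
   \P\Big(\Xbar_m>\frac1m\Big)=m\lambda+O(\lambda^2),\qquad
   \P\Big(\Xbar_n>\frac1m\Big)=n\lceil\rho\rceil\lambda+O(\lambda^2).
$$
As $n\lceil\rho\rceil>m$, the dominance fails for small $\lambda$.
\end{proof}

\subsection{Common factors and losses triggered by events}

Because the lottery in Theorem \ref{th-basket} is the same for all distributions, the theorem extends to mixtures.

\begin{proposition}\label{pr-dep}
Suppose that, given a random element $Z$, the variables $X_1,\ldots,X_m$ are independent with conditional distributions in $\cV_0$. Let $\bm\theta\in\Delta_m$ and $\bm\eta\in\Delta_n$ satisfy $\bm\theta\lsb\bm\eta$. Then \eqref{eq-basket} holds with the lottery $\sigma$ of Theorem \ref{th-basket}, taken independent of $(Z,X_1,\ldots,X_m)$. If $(X_1,\ldots,X_m)$ is also exchangeable, then \eqref{D} holds.
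\end{proposition}

\begin{proof}
Apply Theorem \ref{th-basket} conditionally on $Z$ and integrate. Under exchangeability, $\sum_j\eta_jX_{\sigma(j)}$ has the same distribution as $\sum_j\eta_jX_j$.
\end{proof}

For example, let $X_i=R_iY_i$, where the $Y_i$ are iid with a distribution in $\cV$, and $(R_1,\ldots,R_m)$ is a nonnegative exchangeable vector independent of them. Then \eqref{D} holds whenever $\bm\theta\lsb\bm\eta$. Taking $R_i=\id_{A_i}$ gives losses triggered by exchangeable events. Equal probabilities of the events are not enough.

\begin{example}
Let $Y_1,Y_2,Y_3$ be iid Pareto$(1)$, and let $A$ be an independent event of probability $1/2$. Put $A_1=A_3=A$, $A_2=A^c$ and $X_i=\id_{A_i}Y_i$. Then $\Xbar_2>1/2$ almost surely, whereas
$$
   \P\Big(\Xbar_3\le\frac12\Big)=\P(A^c)\,\P\Big(Y_2\le\frac32\Big)=\frac16 .
$$
So $\Xbar_2\not\lst\Xbar_3$. Theorem 2 of \citet{CHWZ25} and Theorem 4.1 of \citet{ZZSH25} assert dominance under majorization for arbitrarily dependent events of equal probability. Since $(1/3,1/3,1/3)$ is majorized by $(1/2,1/2,0)$, those statements need a further assumption when there are three or more risks. Neither is used in this paper.
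\end{example}

\subsection{Losses with $\cV$-type tails}

A heavy-tailed model is usually fitted only above a threshold. For sample means, an assumption above the threshold is enough, and the threshold does not grow with the sample size. This may be compared with Proposition 4.3 of \citet{ZZSH25}, which treats two risks with $\cH$-type or $\cH^*$-type tails. Write $\VaR_\alpha(X)=\inf\{x:\P(X\le x)\ge\alpha\}$.

\begin{theorem}\label{th-tail}
Let $X_1,X_2,\ldots$ be iid and nonnegative with distribution $F$. Suppose that $y\Fbar(y)$ is increasing on $[c,\infty)$ for some $c>0$. Then
\begin{equation}\label{eq-tail}
   \P(\Xbar_n>x)\le\P(\Xbar_{n+1}>x),\qquad x\ge c,\quad n\in\N .
\end{equation}
Consequently, $\VaR_\alpha(\Xbar_n)$ is increasing in $n$ for every $\alpha\in(F(c),1)$.
\end{theorem}

\begin{proof}
Fix $x\ge c$. For $i\in[n+1]$, put $W_i=X_i-x$ and $d_i=(W_i)_-\in[0,x]$. Define
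$$
   T=\sum_{i=1}^{n+1}W_i,\qquad T_i=T-W_i,\qquad D=\sum_{i=1}^{n+1}d_i,\qquad\nu=\#\{j:T_j>0\}.
$$
We have $\P(T_i>0)=\P(\Xbar_n>x)$ for each $i$, and $\P(T>0)=\P(\Xbar_{n+1}>x)$. So \eqref{eq-tail} is equivalent to
\begin{equation}\label{eq-tail2}
   \E\big[\nu\,\id_{\{T\le0\}}\big]\le\sum_{i=1}^{n+1}\P(T_i\le0<T).
\end{equation}

Suppose that $T\le0<T_j$ for some $j$. Then $W_j<0$, so $D>0$. Also, at least one $W_i$ is positive. Hence
$$
   \sum_{i:\,W_i>0}|T_i|=\sum_{i:\,W_i>0}(W_i-T)\ge\sum_{i=1}^{n+1}(W_i)_+-T=D .
$$
It follows that $\nu\,\id_{\{T\le0\}}\le\sum_iR_i$, where $R_i$ equals $\nu|T_i|/D$ on $\{W_i>0,\,T\le0,\,D>0\}$ and zero elsewhere.

Fix all variables except $X_i$, and put $g=-T_i$ and $D_i=\sum_{j\ne i}d_j$. The event $\{W_i>0,\,T\le0\}$ is $\{0<W_i\le g\}$, and $D=D_i$ on it. So $R_i=0$ unless $g>0$ and $D_i>0$, which we now assume. On this event $T_i<0$, and for $j\ne i$ we have $T_j>0$ if and only if $W_i>l_j:=(g-d_j)_+$. Since $x+l_j\ge c$, the assumption on $F$ gives
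$$
   g\,\P(l_j<W_i\le g)\le\frac{g\,(g-l_j)}{x+l_j}\,\Fbar(x+g)\le d_j\,\Fbar(x+g).
$$
The last step uses $g-l_j\le d_j$ and $g\le l_j+d_j\le l_j+x$. Sum over $j\ne i$ and divide by $D_i$. This shows that the conditional expectation of $R_i$ is at most $\Fbar(x+g)$, which is the conditional probability of $\{T>0\}$. Therefore $\E[R_i]\le\P(T_i<0<T)$, and \eqref{eq-tail2} follows.

Finally, let $\alpha\in(F(c),1)$ and $z=\VaR_\alpha(\Xbar_{n+1})$. By \eqref{eq-tail}, $\P(\Xbar_{n+1}\le c)\le F(c)<\alpha$, so $z>c$. Then $\P(\Xbar_n\le z)\ge\P(\Xbar_{n+1}\le z)\ge\alpha$, which gives $\VaR_\alpha(\Xbar_n)\le z$.
\end{proof}

\begin{remark}
The assumption holds if $F$ is absolutely continuous on $[c,\infty)$ with failure rate at most $1/y$ at each $y\ge c$. The range $x\ge c$ cannot be enlarged to any positive threshold below $c$. Given $x\in(0,c)$, choose $b$ with $x<b\le\min\{c,2x\}$. Let $X$ equal $0$, $b$ or $cZ$ with probabilities $1/2$, $2/5$ and $1/10$, where $Z$ is Pareto$(1)$. The assumption holds, but $\P(\Xbar_2>x)\le1/4+2/10<1/2=\P(X>x)$.
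\end{remark}

\section{Compound distributions}\label{sect-5}

Let $Z_1,\ldots,Z_r\sim F$ and $I_1,\ldots,I_r\sim{\rm B}(1,p)$ all be independent. The distribution of $\sum_{l=1}^rI_lZ_l$ is the compound binomial distribution $C_{\rm b}(r,p;F)$. For fixed $r\ge2$, \citet[Theorem 5.1]{ZZSH25} proved two characterizations. Dominance under majorization holds for $C_{\rm b}(r,p;F)$ for all $p$ exactly when $F\in\cH$. Dominance over a single risk holds for all $p$ exactly when $F\in\cH^*$. The next theorem supplies the case of $\cV$.

\begin{theorem}\label{th-compound}
Fix $r\in\N$, and let $F$ be a non-degenerate distribution on $\R_+$. The following statements are equivalent.
\begin{itemize}
\item[{\rm (i)}] $F\in\cV$.
\item[{\rm (ii)}] For every $p\in(0,1)$, iid random variables with distribution $C_{\rm b}(r,p;F)$ satisfy \eqref{D} whenever $\bm\theta\lsb\bm\eta$.
\item[{\rm (iii)}] For every $p\in(0,1)$, the sample means of $C_{\rm b}(r,p;F)$ increase stochastically with the sample size.
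\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Write $X_i=\sum_{l=1}^rI_{il}Z_{il}$ with all variables independent. Each $I_{il}Z_{il}$ has the distribution $(1-p)\delta_0+pF\in\cV$. By Theorem \ref{th-exact},
$$
   \sum_{j=1}^n\eta_jI_{jl}Z_{jl}\lst\sum_{i=1}^m\theta_iI_{il}Z_{il},\qquad l\in[r].
$$
The sums for different $l$ are independent, so adding them gives \eqref{D}.

(ii)$\Rightarrow$(iii). This follows from Proposition \ref{pr-between}(ii).

(iii)$\Rightarrow$(i). By \eqref{eq-rare}, $\P(\Xbar_n>x)=rp\,n\Fbar(nx)+O(p^2)$ for $x>0$. Letting $p\downarrow0$, we get $n\Fbar(nx)\le m\Fbar(mx)$ whenever $n\le m$. Thus $y\Fbar(y)\le z\Fbar(z)$ if $0<y\le z$ and $z/y$ is rational. For arbitrary $z>y$, take $z_k\downarrow z$ with $z_k/y$ rational, and use the right-continuity of $\Fbar$.
\end{proof}

Taking $r=1$ and using Corollary \ref{co-means}, we see that $\cV$ is the largest class of non-degenerate distributions on $\R_+$ with two properties: it is closed under adding an atom at zero, and all its members have stochastically increasing sample means.

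\section{Discussions}\label{sect-6}

By Theorems \ref{th-exact} and \ref{th-compound}, the class $\cV$ and the order $\lsb$ determine each other once rare losses are allowed. The same is true of $\cH$ and majorization. Indeed, suppose that \eqref{D} holds on all of $\cH$, and apply \eqref{eq-rare} to $\Fbar(x)=p\min\{1/x,t\}$ at $x=1$. As $p\downarrow0$, this gives $\sum_j\min\{\eta_j,t\}\le\sum_i\min\{\theta_i,t\}$ for all $t>0$, which is $\bm\theta\lmaj\bm\eta$.

We have not determined the exact order for $\cH^*$, except for equal weights (Proposition \ref{pr-div}). Refinement is sufficient, and the validity of \eqref{eq-onejump} on $\cH^*$ is necessary. Suppose that, for some $K$, the vector made of $K$ copies of $\bm\theta$ refines the vector made of $K$ copies of $\bm\eta$. Then \eqref{eq-onejump} holds on $\cH^*$ by subadditivity. We do not know whether \eqref{D} must then hold on $\cH^*$.

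Our proofs use nonnegativity of the losses, for instance in \eqref{eq-B}. They therefore do not cover all increasing convex transforms of a Cauchy variable, the family studied by \citet{Mul25}. We leave open whether the sample means of every such distribution increase stochastically.

\appendix
\section*{Appendix: Proof of Proposition \ref{pr-step}}

The common sum is at least $\min_j\eta_j>\theta_m$, so $m\ge2$. Consider
$$
   \mathcal K=\big\{\bm v\in\R^{m-1}:\ v_i\ge\theta_i\text{ for all }i\in[m-1],\ \ U_{\bm v}(t)\le U_{\bm\eta}(t)\text{ for all }t\in\R_+\big\}.
$$
This set contains $(\theta_1,\ldots,\theta_{m-1})$. It is bounded, by the constraint at $t=0$. It is closed, because $w\mapsto w\id_{\{w>t\}}$ is lower semicontinuous. So we can choose $\bm v\in\mathcal K$ with the largest sum. Put $S=U_{\bm\eta}-U_{\bm v}\ge0$ and $d=S(0)$. Then
$$
   0\le d\le\theta_m<\min_j\eta_j ,
$$
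and it remains to show that $d=0$.

Suppose that $d>0$. Cancel equal components of $\bm v$ and $\bm\eta$ in pairs, until the remaining lists $\bm v^\circ$ and $\bm\eta^\circ$ have no value in common. Then $S=U_{\bm\eta^\circ}-U_{\bm v^\circ}$. The list $\bm\eta^\circ$ is nonempty because $d>0$. Each of its components exceeds $d$, so $\bm v^\circ$ is nonempty too. Let $u$ and $e$ be the smallest components of $\bm v^\circ$ and $\bm\eta^\circ$, respectively. They are different. If $e<u$, then $S(e)\le d-e<0$, which is impossible. Hence $u<e$, and
$$
   S(t)=d\quad\text{for }0\le t<u,\qquad S(t)\ge d+u\quad\text{for }u\le t<e .
$$
Let $\varepsilon=\min\{d,e-u\}>0$, and replace one component of $\bm v$ equal to $u$ by $u+\varepsilon$. This raises $U_{\bm v}$ by $\varepsilon$ on $[0,u)$ and by $u+\varepsilon$ on $[u,u+\varepsilon)$, and leaves it unchanged elsewhere. The new vector therefore lies in $\mathcal K$ and has a larger sum. This contradiction shows that $d=0$. \hfill$\Box$

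\end{document}
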